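# Polynomial-Time Signal Estimation with $\ell_\infty$ Norm Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear mixing system with a Gaussian matrix, Gaussian noise, and an i.i.d. mixture Gaussian input. We ask whether a polynomial-time estimator can improve on belief propagation (BP) in $\ell_\infty$ error without improving on it in squared error, and show that it cannot. For all but countably many noise levels, the best mean squared error $R_2$ and the best mean $\ell_\infty$ error $R_\infty\sqrt{2\ln N}$ attainable in polynomial time satisfy $R_2=\operatorname{mmse}(R_\infty^{-2}-\mu^{-1})$, where $\mu$ is the largest variance in the mixture. More generally, one decoupling step followed by scalar estimation is optimal among polynomial-time estimators for every fixed or diverging $\ell_p$ error. No hardness assumption is used. The main step converts any algorithm that finds the signs of the few largest components into an estimator of the entire signal, through an algorithmic version of the Gaussian Harnack inequality.

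**Index Terms:** Average-case reductions, belief propagation, $\ell_\infty$ norm error, linear mixing systems, Wiener filter.

## I. Introduction

### A. Motivation

Tan, Baron, and Dai [1], [2] showed that a Wiener filter tuned to the widest mixture component is asymptotically optimal for $\ell_\infty$ error in parallel scalar Gaussian channels. For linear mixing systems they proposed to run BP first and then filter its output [1, Claim 1].

BP is designed for typical components. In the so-called hard phase its squared error exceeds the Bayes error [6], [7], and it is only conjectured to be the best polynomial-time method [8]. The $\ell_\infty$ error is decided by events that have probability about $1/N$ per component, which do not affect the squared error. An algorithm could conceivably spend polynomial effort on these rare components and beat BP there alone. We ask whether the two error metrics pose the same computational problem.

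### B. Problem setting

The input $x\in\mathbb R^N$ has i.i.d. components distributed as
$$X\sim P_X=\sum_{k=1}^K s_k\,\mathcal N(0,\mu_k),\qquad s_k>0,\quad \mu_k\ge0,\quad \mu=\max_k\mu_k>0 .$$
This includes sparse Gaussian inputs. Let $\rho=EX^2$. In the system $\mathcal M(\Delta)$ we observe $\Phi$ and
$$y=\Phi x+z,\qquad z\sim\mathcal N(0,\Delta I_M).$$
The columns of $\Phi$ are $g_i/\sqrt N$ with $g_i\sim\mathcal N(0,I_M)$. The signal, the columns, and the noise are independent. We fix a sequence $M=M_N$ with $M/N\to\alpha\in(0,\infty)$.

An algorithm is *efficient* if it takes $N^{O(1)}$ steps on every input. It may use real arithmetic, elementary functions, eigendecompositions, fixed constants, and uniform or Gaussian random numbers. With infima over efficient estimators $\hat x$, define
$$R_2(\Delta)=\inf\limsup_{N\to\infty}\frac{E\|\hat x-x\|_2^2}{N},\qquad R_\infty(\Delta)=\inf\limsup_{N\to\infty}\frac{E\|\hat x-x\|_\infty}{\sqrt{2\ln N}} .$$

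### C. Related work

The closest works are [1], [2], and the metric-optimal algorithm for additive errors [3]. For mixing systems they rely on the decoupling principle [4] and do not restrict computation. The Bayes squared error is known [6], [7]. The approximate message passing (AMP) form of BP has been analyzed on average [5] and entrywise [13]. Chen et al. [14] give $\ell_\infty$ rates for sparse recovery.

Sharp evidence for the optimality of AMP concerns averaged losses and restricted algorithms: first-order methods [9] and, in the spiked Wigner model, low-degree polynomials [10]–[12]. We know of no earlier sharp statement about the $\ell_\infty$ error of general polynomial-time estimators.

Our proofs borrow several ideas:

- Lemma 1 uses Gaussian noise splitting [19].
- Lemma 2 amplifies success probability by resampling, a standard idea in average-case complexity (see, e.g., [18]).
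- Lemmas 3 and 4 use Gaussian conditioning and the cavity method, as in [5], [6].
- Lemma 5 starts from the semigroup proof of Wang's Harnack inequality [15]. Its passage from a predictor to a list is in the spirit of Goldreich and Levin [16].
- Lemma 6 is a gradient subspace argument of the kind used in [17].

### D. Contributions

Our first result is an exact formula relating $R_2$ and $R_\infty$. It implies that the $\ell_\infty$ error predicted in [1] is optimal in polynomial time if and only if BP has optimal squared error in polynomial time. Our second result is the reduction behind the formula, which uses only the estimated signs of the largest components. Our third result shows that the two-stage structure of [1], [3] loses nothing among efficient estimators, for any $\ell_p$ error.

Section II reviews scalar channels and BP, Section III states the results, and Section IV concludes. The appendices contain the proofs.

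## II. Review of Scalar Channels and Belief Propagation

Let $Z\sim\mathcal N(0,1)$ be independent of $X$. For $1\le p<\infty$, put
$$m_p(\gamma)=\inf_\varphi E\big|\varphi(X+Z/\sqrt\gamma)-X\big|^p,\qquad \operatorname{mmse}=m_2,\qquad \kappa(\gamma)=\Big(\frac1\mu+\gamma\Big)^{-1/2},$$
where only constant rules are allowed at $\gamma=0$. The function $m_p$ is nonincreasing, and $\operatorname{mmse}$ is strictly decreasing [22].

For $\gamma>0$, bounded Lipschitz rules suffice in the infimum, by density in $L^p$. Moreover, $m_p$ is continuous there. Indeed, clipping a rule to $[-T,T]$ raises the $L^p$ norm of its error by at most $\|(|X|-T)_+\|_{L^p}$, and the risks of clipped rules are equicontinuous in $\gamma$.

In $N$ parallel channels with noise variance $1/\gamma$, the Wiener filter has gain $\mu\gamma/(1+\mu\gamma)$. Its mean $\ell_\infty$ error is $(\kappa(\gamma)+o(1))\sqrt{2\ln N}$, which is optimal [2].

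Let $\gamma_{\rm BP}$ be the smallest solution of Tanaka's fixed point equation
$$\gamma=\frac{\alpha}{\Delta+\operatorname{mmse}(\gamma)} .$$
By state evolution [5], the normalized squared error of AMP with posterior mean denoisers converges to $\operatorname{mmse}(\gamma_{\rm BP})$ as $N$, and then the number of iterations, tend to infinity. Projecting its output onto the ball of radius $\sqrt{2\rho N}$ gives uniform integrability, so
$$R_2(\Delta)\le \operatorname{mmse}(\gamma_{\rm BP}).\tag{1}$$
The $\ell_\infty$ error that [1] predicts for BP followed by the Wiener filter is $\kappa(\gamma_{\rm BP})\sqrt{2\ln N}$.

## III. Main Results

### A. The minimum mean $\ell_\infty$ error of efficient estimators

**Theorem 1.** *There is a countable set $\mathcal D$ such that, for every positive $\Delta\notin\mathcal D$,*
$$R_2(\Delta)=\operatorname{mmse}\Big(\frac1{R_\infty(\Delta)^2}-\frac1\mu\Big).$$

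**Corollary 1.** *For $\Delta\notin\mathcal D$ we have $R_\infty(\Delta)\le\kappa(\gamma_{\rm BP})$. Equality holds if and only if $R_2(\Delta)=\operatorname{mmse}(\gamma_{\rm BP})$.*

Both statements are proved in Appendix D. The polynomial-time version of the claim in [1] is thus equivalent to the conjectured optimality of BP for squared error.

### B. From the signs of large components to the entire signal

An $\ell_\infty$ error of order $\sqrt{\ln N}$ gives no useful bound on the squared error of the same estimator. A different estimator must be built, and it needs very little from the first one.

**Theorem 2.** *Let $0<\kappa<\sqrt\mu$. Suppose that an efficient algorithm for $\mathcal M(\Delta)$, with probability bounded away from zero for all large $N$, outputs the correct sign of every $x_i$ with $|x_i|>\kappa\sqrt{2\ln N}$. Then*
$$R_2(\Delta')\le\operatorname{mmse}\Big(\frac1{\kappa^2}-\frac1\mu\Big)\qquad\text{for every }0<\Delta'<\Delta .$$

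The hypothesis concerns only $N^{1-\kappa^2/\mu+o(1)}$ components, and there is no exceptional set of noise levels.

Theorem 2 is proved in Appendix B. The main idea is to fix $y$ and all columns but one, and to regard the estimated sign of $x_i$ as a Boolean function of $g_i$. Changing $x_i$ from $0$ to $a$ essentially shifts the law of $g_i$ by $a\sigma$, where
$$\sigma=\frac{z}{\Delta\sqrt N}.$$
If sign errors are rare, then one decision region loses a polynomial factor of its Gaussian measure under this shift. We show that such a loss always reveals, in polynomial time, a direction correlated with $\sigma$, with the sharp constant. That direction decouples the system.

### C. Efficient decoupling for all $\ell_p$ errors

We write w.h.p. for "with probability tending to one." Define the effective signal to noise ratio
$$\Gamma(\Delta)=\sup\big\{\gamma:\ \text{some efficient algorithm outputs a unit vector } w \text{ with }\langle w,\sigma\rangle\ge\sqrt\gamma\text{ w.h.p.}\big\}.$$
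The choice $w=y/\|y\|_2$ and the limit $\|\sigma\|_2^2\to\alpha/\Delta$ give $\alpha/(\Delta+\rho)\le\Gamma(\Delta)\le\alpha/\Delta$. Lemma 1 shows that $\Gamma$ is nonincreasing. We let $\mathcal D$ be its countable set of discontinuities.

For a sequence $p_N\in[2,\infty]$ with $p_N\to\infty$, put
$$L=\min\{p_N/2,\ \ln N\},\qquad b_N=N^{1/(2L)}\sqrt{2L/e}=(Ne^{-L})^{1/p_N}\sqrt{2L}.$$
In particular, $b_N=\sqrt{2\ln N}$ when $p_N\ge2\ln N$.

**Theorem 3.** *Let $\Delta\notin\mathcal D$, and take infima over efficient estimators.*

*(a) For every fixed $1\le p<\infty$,*
$$\inf\limsup_{N\to\infty}\frac1N E\|\hat x-x\|_p^p=m_p(\Gamma(\Delta)).$$

*(b) For every sequence $p_N\to\infty$, including $p_N=\infty$,*
$$\inf\limsup_{N\to\infty}\frac{E\|\hat x-x\|_{p_N}}{b_N}=\kappa(\Gamma(\Delta)).$$

*(c) For each $0<\gamma<\Gamma(\Delta)$ there is an efficient map $(\Phi,y)\mapsto q$ that does not depend on the metric. As $\gamma\uparrow\Gamma(\Delta)$, scalar rules applied to $q$ approach the infima in (a), and the Wiener filter applied to $q$ approaches the infima in (b).*

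The proof is given in Appendix C.

*Remark.* Our reductions use the given algorithm only as a subroutine, which they call polynomially many times. The three theorems therefore hold for any larger class closed under such calls, such as subexponential time, with its own $\Gamma$ and $\mathcal D$.

## IV. Conclusion

For polynomial-time estimators, the worst component and the average component of a linear mixing system are governed by one signal to noise ratio. Outside a countable set of noise levels, an improvement over BP in either metric yields an improvement in the other.

We have not shown that such an improvement is impossible. Our reductions have large polynomial running times, and the Wiener filter is applied to the vector $q$ of Theorem 3 rather than to the unmodified BP output. Non-Gaussian matrices and the general output channels of [1] remain open.

## Appendix A: Preliminary Lemmas

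From now on $|\cdot|$ is the Euclidean norm and $G\sim\mathcal N(0,I_M)$. A *list* consists of polynomially many unit vectors. Constants do not depend on $N$. A subscript $B\subseteq\{1,\dots,N\}$ selects components or columns. We use two facts.

**Fact 1.** If $E_Q(dP/dQ)^2\le C$, then $Q(A)\ge P(A)^2/C$ for every event $A$, by Cauchy–Schwarz. For $P=\mathcal N(u,\tau I)$ and $Q=\mathcal N(0,\tau I)$, this second moment is $e^{|u|^2/\tau}$. For $P=\mathcal N(0,\Delta_1I_M)$ and $Q=\mathcal N(0,\Delta_2I_M)$ it is $(1-(\Delta_1/\Delta_2-1)^2)^{-M/2}$, which is bounded when $\Delta_1/\Delta_2=1+O(N^{-1/2})$.

**Fact 2 (reverse hypercontractivity).** For $\epsilon,b\in(0,1)$ there is $c(\epsilon,b)>0$ with the following property. If $\Pr(U\in A)\ge b$ and $\Pr(U'\in A')\ge b$, then $\Pr(U\in A,\,U'\in A')\ge c(\epsilon,b)$ in each of two cases:

1. $U$ has independent coordinates, and $U'$ is obtained by resampling each of them independently with probability at least $\epsilon$ [20, Corollary 1.9 and Theorem 1.14].
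2. $U$ and $U'$ are jointly Gaussian, with all canonical correlations at most $1-\epsilon$ [21].

The bound in [20] does not depend on the finite alphabet, so it extends to real coordinates by approximation. Unequal probabilities or correlations reduce to equal ones by factoring out a measure-preserving Markov kernel.

### Selection and amplification

**Lemma 1.** *Let $\Delta<\Delta_1$. If an efficient algorithm for $\mathcal M(\Delta_1)$ outputs a list that w.h.p. contains $w$ with $\langle w,\sigma\rangle\ge\sqrt\gamma$, then $\Gamma(\Delta)\ge\gamma$. In particular, $\Gamma$ is nonincreasing.*

*Proof.* Given an instance of $\mathcal M(\Delta)$, draw $\xi\sim\mathcal N(0,\nu I)$ with $\nu=\Delta_1-\Delta$. Run the algorithm on $(\Phi,y+\xi)$, whose noise is $z_1=z+\xi$.

The Gaussian vectors $z/\Delta-z_1/\Delta_1$ and $\xi/\nu-z_1/\Delta_1$ are uncorrelated with $z_1$, and hence independent of the list. By a union bound, w.h.p. the three numbers
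$$\frac{\langle w,z\rangle}{\Delta\sqrt N},\qquad \frac{\langle w,z_1\rangle}{\Delta_1\sqrt N},\qquad \frac{\langle w,\xi\rangle}{\nu\sqrt N}$$
differ by $O(\sqrt{\ln N/N})$, uniformly over the list. Output the member that maximizes the third. ∎

Let $n_0=\lfloor N/\ln N\rfloor$. An *assisted* algorithm also receives $x_1,\dots,x_{n_0}$.

**Lemma 2.** *Suppose that an efficient assisted algorithm for $\mathcal M(\Delta)$ outputs a list that contains $w$ with $\langle w,\sigma\rangle\ge\sqrt\gamma$, with probability at least $c>0$ for all large $N$. Then $\Gamma(\Delta')\ge\gamma$ for all $\Delta'<\Delta$.*

*Proof.* Fix $0<\delta<\sqrt\gamma$. Take $\Delta_1\in(\Delta',\Delta)$ close to $\Delta$, then take $\epsilon>0$ small relative to $\Delta-\Delta_1$, and put $r=\sqrt{1-\epsilon}$. Let $(x,\Phi,z)$ come from $\mathcal M(\Delta_1)$.

**One round.** Let $D$ contain $1,\dots,n_0$, and each other index independently with probability $\epsilon$. Obtain $\tilde x$ from $x$ by drawing fresh components on $D$. With a fresh matrix $\Phi'$ and $\xi\sim\mathcal N(0,\nu I)$, set
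$$\tilde\Phi_D=\Phi'_D,\qquad \tilde\Phi_{D^c}=r\Phi_{D^c}+\sqrt\epsilon\,\Phi'_{D^c},\qquad \tilde y=y/r+\Phi'_D\tilde x_D+\xi .$$
We know $\tilde\Phi$, $\tilde y$, and $\tilde x_1,\dots,\tilde x_{n_0}$, and we run the assisted algorithm on them. The new noise is
$$\tilde z=\tilde y-\tilde\Phi\tilde x=(z+\Phi_Dx_D)/r+(\Phi/r-\tilde\Phi)_{D^c}\,x_{D^c}+\xi .$$
Given $T=(x,\tilde x,D)$, the matrix $\tilde\Phi$ has the law of $\Phi$. The vector $\tilde z$ is then uncorrelated with $\tilde\Phi$ and has law $\mathcal N(0,\tilde\Delta I)$, where
$$\tilde\Delta=r^{-2}\big(\Delta_1+|x_D|^2/N+\epsilon|x_{D^c}|^2/N\big)+\nu .$$
Choose $\nu$ so that $E\tilde\Delta=\Delta$. Then $(\Delta-\Delta_1)/2\le\nu\le\Delta-\Delta_1$ for large $N$, and $\operatorname{Var}\tilde\Delta=O(1/N)$. If $\Delta_1$ is close enough to $\Delta$, then w.h.p.
$$\Big|\frac{\tilde z}{\Delta\sqrt N}-\frac{z}{\Delta_1\sqrt N}\Big|\le\delta .\tag{2}$$
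Say that the round *succeeds* if its list contains $w$ with $\langle w,z\rangle/(\Delta_1\sqrt N)\ge\sqrt\gamma-\delta$.

**Success on every large set.** Fix $b>0$. We claim that there is $c'>0$ such that, for large $N$ and every set $\mathcal B$ of triples $(x,\Phi,z)$ of probability at least $b$,
$$\Pr(\mathcal B\text{ and the round succeeds})\ge c'.\tag{3}$$

Let $\mathcal G$ be the set of triples on which the assisted algorithm meets its guarantee with probability at least $c/2$ over its own randomness. It has probability at least $c/2$ in $\mathcal M(\Delta)$.

The signals given which $\mathcal B$ has probability at least $b/2$ form a set of probability at least $b/2$. The signals given which $\mathcal G$ has probability at least $c/4$ in $\mathcal M(\Delta)$ form a set of probability at least $c/4$. By Fact 2, $x$ lies in the first set and $\tilde x$ in the second with probability at least some $c_1>0$. By Chebyshev's inequality, with probability at least $c_1/2$ we have in addition $|\tilde\Delta-\Delta|\le C/\sqrt N$ and $|x|^2\le2\rho N$.

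Fix such a $T$. By Fact 1, the conditional probability of $(\tilde x,\tilde\Phi,\tilde z)\in\mathcal G$ is bounded away from zero. The rows of $(\Phi,z,\tilde\Phi,\tilde z)$ are i.i.d. Gaussian. A linear form $\sqrt N\langle a,\tilde\Phi_{j\cdot}\rangle+a_0\tilde z_j$ has variance $|a|^2+\tilde\Delta a_0^2$. Its conditional variance given $(\Phi,z)$ is
$$|a_D|^2+\epsilon\big|a_{D^c}-a_0x_{D^c}/\sqrt N\big|^2+\nu a_0^2\ \ge\ c_2(|a|^2+a_0^2).$$
Hence the canonical correlations of $(\Phi,z)$ and $(\tilde\Phi,\tilde z)$ are bounded away from one. By Fact 2, the old triple lies in $\mathcal B$ and the new one in $\mathcal G$ with conditional probability at least some $c_3>0$. Together with (2), this proves (3) with $c'=cc_1c_3/8$.

**Repetition.** Let $\pi$ be the probability that a round succeeds given $(x,\Phi,z)$. By (3), the set $\{\pi<c'\}$ has probability less than $b$. So $N$ independent rounds all fail with probability at most $b+(1-c')^N$. Since $b$ is arbitrary, some round succeeds w.h.p. Lemma 1, applied to the union of the lists, gives $\Gamma(\Delta')\ge(\sqrt\gamma-\delta)^2$. Let $\delta\downarrow0$. ∎

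### The decoupling step

**Lemma 3.** *Let $\Delta<\Delta_1$ and $0<\gamma<\Gamma(\Delta_1)$. There is an efficient algorithm for $\mathcal M(\Delta)$ whose output $q\in\mathbb R^N$ has the following properties. For every bounded Lipschitz $\varphi$ and fixed $p\ge1$,*
$$\frac1N\sum_iE|\varphi(q_i)-x_i|^p\to E|\varphi(X+Z/\sqrt\gamma)-X|^p .\tag{4}$$
*For every $p_N\to\infty$, with $\chi=\mu\gamma/(1+\mu\gamma)$,*
$$\limsup_{N\to\infty} E\|\chi q-x\|_{p_N}/b_N\le\kappa(\gamma).\tag{5}$$

*Proof.* Fix $J$ with $\nu=\Delta_1-\Delta-\rho/J>0$. Split the indices into $J$ blocks of size $N/J+O(1)$, and treat each block $B$ separately.

Obtain $(\tilde x,\tilde\Phi)$ by drawing fresh components and columns on $B$. Put $\tilde y=y+\tilde\Phi_B\tilde x_B+\xi$ with $\xi\sim\mathcal N(0,\nu I)$. The new noise is $\tilde z=z+\Phi_Bx_B+\xi$. Given $x_B$, the new instance comes from $\mathcal M(\tilde\Delta)$, where
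$$\tilde\Delta=\Delta+\nu+|x_B|^2/N=\Delta_1+O_P(N^{-1/2}).$$
Run on it an algorithm that attains a level in $(\gamma,\Gamma(\Delta_1))$ for $\mathcal M(\Delta_1)$. By Fact 1, its output $w$ satisfies w.h.p.
$$\beta:=\frac{\langle w,\tilde z\rangle}{\tilde\Delta\sqrt N}\ge\sqrt\gamma .$$

Condition on $\mathcal F=(x,\tilde x,\tilde\Phi,\tilde z,w)$. Gaussian regression on $\tilde z$ shows that the computable vector $h=(\langle g_i,w\rangle)_{i\in B}$ has law
$$\mathcal N\big(\beta x_B,\ I-x_Bx_B^T/(N\tilde\Delta)\big).$$
It also shows that $\beta'=\langle w,\xi\rangle/(\nu\sqrt N)$ has mean $\beta$ and variance at most $1/(\nu N)$. For the analysis, draw a conditionally independent $\omega\sim\mathcal N(0,1/(N\tilde\Delta))$. Then $Z_B=h-(\beta-\omega)x_B$ is standard Gaussian and independent of $\mathcal F$.

Let $\hat\beta=\max\{\beta',\sqrt\gamma\}$, $\bar\beta=\max\{\beta,\sqrt\gamma\}$, and $\psi(s)=(1/\gamma-1/s^2)^{1/2}$. With a fresh standard Gaussian vector $Z'_B$, define
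$$q_B=h/\hat\beta+\psi(\hat\beta)Z'_B,\qquad v_B=Z_B/\bar\beta+\psi(\bar\beta)Z'_B .$$
The algorithm outputs $q_B$. The vector $v_B$ is exactly $\mathcal N(0,I/\gamma)$ and independent of $x$. Moreover,
$$q_B-x_B-v_B=\Big(\frac{\beta-\omega}{\hat\beta}-1\Big)x_B+\Big(\frac1{\hat\beta}-\frac1{\bar\beta}\Big)Z_B+\big(\psi(\hat\beta)-\psi(\bar\beta)\big)Z'_B .\tag{6}$$
The three scalar coefficients tend to zero in probability. They are bounded in $L^4$, because $|\beta|\le|\tilde z|/(\tilde\Delta\sqrt N)$, so they tend to zero in $L^2$. Hence $E\|q-x-v\|_1=o(N)$, which gives (4) by the boundedness and Lipschitz continuity of $\varphi$.

For (5), suppose that each component of a random vector $d$ is a mixture of centered Gaussians of variance at most $a^2$. Since $2\le2L\le p_N$ for large $N$, Stirling's formula gives
$$\big(E\|d\|_{p_N}^2\big)^{1/2}\le\big(E\|d\|_{2L}^{2L}\big)^{1/(2L)}\le a\big(N\,E|Z|^{2L}\big)^{1/(2L)}=(1+o(1))\,a\,b_N .$$
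This applies to $d=\chi(x+v)-x$ with $a^2=(1-\chi)^2\mu+\chi^2/\gamma=\kappa(\gamma)^2$. Applied to $x_B$, $Z_B$, and $Z'_B$, together with Cauchy–Schwarz, it shows that (6) has mean $\ell_{p_N}$ norm $o(b_N)$. ∎

### Isolating one column

Fix an estimator and an index $i$. Put
$$\zeta=z+x_ig_i/\sqrt N,\qquad \sigma'=\zeta/(\Delta\sqrt N).$$
Let $S$ consist of $\zeta$, the pairs $(x_j,g_j)_{j\ne i}$, and the random numbers of the estimator. Note that $S$ determines $y$.

Let $P_a$ be the law of $(S,g_i)$ given $x_i=a$, and write $E_0$ for expectation under $P_0$. Let $Q_a$ be the law under which $S$ is distributed as in $P_0$ and $g_i=G+a\sigma'$, with $G$ independent of $S$.

**Lemma 4.** *(a) Uniformly over $|a|\le\ln N$ and events $A$,*
$$Q_a(A)\le(1+o(1))P_a(A)+o(1/N),$$
*and the same holds with $P_a$ and $Q_a$ exchanged.*

*(b) Consider an efficient procedure that receives $i=i_N$, $y$, $(g_j)_{j\ne i}$, $(x_j)_{j\le n_0,\,j\ne i}$, and the random numbers of the estimator. Suppose that it lists $w$ with $\langle w,\sigma'\rangle\ge\sqrt\gamma$, with $P_0$-probability bounded away from zero for large $N$. Then $\Gamma(\Delta')\ge\gamma$ for all $\Delta'<\Delta$. The procedure may also receive advice that takes polynomially many values.*

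*Proof.* The densities of $(\zeta,g_i)$ under $P_a$ and $Q_a$ are the same constant times, respectively,
$$\exp\Big(-\frac{|g_i|^2}2-\frac{|\zeta-ag_i/\sqrt N|^2}{2\Delta}\Big)\quad\text{and}\quad\exp\Big(-\frac{|\zeta|^2}{2\Delta}-\frac{|g_i-a\sigma'|^2}2\Big).$$
Therefore
$$\frac{dQ_a}{dP_a}=\exp\Big(\frac{a^2}{2\Delta N}\big(|g_i|^2-|\zeta|^2/\Delta\big)\Big).$$
Under either law, each of $g_i$ and $\zeta/\sqrt\Delta$ has i.i.d. centered Gaussian entries of variance $1+O(\ln^2N/N)$. So $\big||g_i|^2-|\zeta|^2/\Delta\big|\le N^{3/4}$ except with probability $e^{-\Omega(\sqrt N)}$. This proves (a).

By (a), the true law of $S$ is within $o(1)$ of its $P_0$ law in total variation. Also, $|\sigma-\sigma'|\to0$ in probability. An assisted algorithm can run the procedure for every $i$ and every value of the advice, and merge the lists. Lemma 2, at levels tending to $\gamma$, gives (b). ∎

## Appendix B: Proof of Theorem 2

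### An algorithmic Harnack inequality

Fix $r\ge2$ and put $\lambda=r/(2(r-1))\in(1/2,1]$. For $f:\mathbb R^M\to\{0,1\}$, the Harnack inequality states that
$$Ef(G+u)\ge(Ef(G))^re^{-\lambda|u|^2}.$$
The next lemma replaces $|u|$ by the part of $u$ that can be found efficiently.

**Lemma 5.** *For each $C\ge1$ there is an efficient procedure that queries a measurable $f:\mathbb R^M\to\{0,1\}$ and outputs a list with the following property for large $N$. Suppose that $|u|\le C\sqrt{\ln N}$, $1\le\theta\le C\sqrt{\ln N}$, and*
$$Ef(G)\ge1/C,\qquad Ef(G+u)\le\tfrac12C^{-r}e^{-\lambda\theta^2}.$$
*Then, with probability at least $1/2$, the list contains $w$ with $|\langle w,u\rangle|\ge\theta-1$. The procedure does not know $u$ or $\theta$.*

*Proof.* For $0\le\tau<1$, let $H(\tau,g)=Ef(g+\sqrt{1-\tau}\,G)$. This function is positive and at most one. It solves $\partial_\tau H+\frac12\sum_j\partial_j^2H=0$, and its derivatives are bounded when $\tau$ is bounded away from one.

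Let $h=\nabla H/H$, $\Xi_\tau=\tau u+\sqrt\tau\,G$, and $\Psi(\tau)=EH(\tau,\Xi_\tau)^r$. Gaussian integration by parts gives
$$\Psi'(\tau)=E\big[(H^r\Lambda)(\tau,\Xi_\tau)\big],\qquad \Lambda=r\langle u,h\rangle+\tfrac{r(r-1)}2|h|^2 .$$
Minimizing over $|h|$ shows that $\Lambda\ge-\lambda|u|^2$ everywhere. It also shows that $\Lambda\ge-\lambda\theta^2$ wherever $|\langle u,h\rangle|\le\theta|h|$. Thus, on the set $U=\{(\tau,g):\Lambda<-\lambda\theta^2\}$,
$$|\langle u,h\rangle|>\theta|h|\qquad\text{and}\qquad |h|\ge\frac1{2r|u|},\tag{7}$$
where the second bound follows from $r|u||h|>\lambda\theta^2\ge1/2$.

Put $j(\tau)=E[(H1_U)(\tau,\Xi_\tau)]$. Since $H^r\le H$, we have $\Psi'\ge-\lambda\theta^2\Psi-\lambda|u|^2j$. Integrating from $\Psi(0)\ge C^{-r}$ gives
$$e^{\lambda\theta^2\tau}\Psi(\tau)\ge C^{-r}-\lambda|u|^2e^{\lambda\theta^2}\int_0^1j .$$
On the other hand, $\Psi(\tau)\le EH(\tau,\Xi_\tau)=Ef(G+\tau u)$. Letting $\tau\uparrow1$ and using the hypothesis, we obtain for large $N$
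$$\int_0^1j\ \ge\ \frac{C^{-r}e^{-\lambda\theta^2}}{2\lambda|u|^2}\ \ge\ 3\eta,\qquad \eta=N^{-C^2-1}.$$

Call $(\tau,g)$ *useful* if it lies in $U$, $H(\tau,g)\ge\eta$, and $\tau\le1-\eta$. For $\tau$ uniform on $(0,1)$, the pair $(\tau,\Xi_\tau)$ is therefore useful with probability at least $\eta$. Its density relative to $(\tau,\sqrt\tau\,G)$ has second moment at most $e^{|u|^2}\le1/\eta$. By Fact 1, the pair $(\tau,\sqrt\tau\,G)$ is useful with probability at least $\eta^3$, and we can sample this pair without knowing $u$.

The procedure draws $\lceil\eta^{-4}\rceil$ such pairs, so that w.h.p. one is useful. At each pair with $\tau\le1-\eta$, it estimates
$$\nabla H(\tau,g)=(1-\tau)^{-1/2}E\big[f(g+\sqrt{1-\tau}\,G)\,G\big]$$
from $\lceil\eta^{-9}\rceil$ fresh samples. It lists the normalized nonzero estimates.

Each estimate has mean squared error at most $M\eta^8$. At the first useful pair, the error is therefore at most $\eta^3$ w.h.p., while $|\nabla H|\ge\eta^2$ by (7). The listed vector is then within $2\eta$ of $h/|h|$, and (7) completes the proof. ∎

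### Sign errors

**Proposition 1.** *Let $0<\kappa<\sqrt\mu$, let $n=n_N\to\infty$ with $n\le n_0$, and put $t=\kappa\sqrt{2\ln n}$. Call $j$ a miss if $x_j>t$ and $\hat x_j\le0$, or if $x_j<-t$ and $\hat x_j>0$. Suppose that an efficient estimator for $\mathcal M(\Delta)$ has no miss among $1,\dots,n$, with probability at least $c>0$ for all large $N$. Then*
$$\Gamma(\Delta')\ge\gamma_0:=1/\kappa^2-1/\mu\qquad\text{for all }\Delta'<\Delta .$$

*Proof.* Let $\mathcal A_i$ be the event that there is no miss among $1,\dots,i$. The events $\mathcal A_{i-1}\setminus\mathcal A_i$ are disjoint, so some deterministic $i\le n$ satisfies
$$\Pr(\mathcal A_{i-1})\ge c,\qquad \Pr(\mathcal A_{i-1}\setminus\mathcal A_i)\le 1/n .\tag{8}$$

Run the estimator with $g_i$ replaced by $g$, keeping $y$, the other columns, and its random numbers fixed. Let $f_+(g)$ indicate that there is no miss before $i$ and $\hat x_i\le0$. Let $f_-(g)$ indicate that there is no miss before $i$ and $\hat x_i>0$. Both functions are determined by $S$. Given $n$ as advice, the procedure in Lemma 4(b) can evaluate them, because it knows $x_1,\dots,x_{i-1}$. Define
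$$F_\pm(a)=E\big[f_\pm(G+a\sigma')\mid S\big],\qquad\text{so that}\qquad E_0F_\pm(a)=Q_a\big(f_\pm(g_i)=1\big).$$

**One region is large.** Fix $a_*$ with $\Pr(|X|>a_*)\le c/4$. By (8), some $a_0$ with $|a_0|\le a_*$ has $P_{a_0}(\mathcal A_{i-1})\ge3c/4$. By Lemma 4(a), for large $N$ one of the two signs has $E_0F_\pm(a_0)\ge c/4$. Fix this sign, give it as advice, and drop the subscript.

Then $F(a_0)\ge c/8$ with $P_0$-probability at least $c/8$. Also, $|\sigma'|^2\le2\alpha/\Delta$ w.h.p. When both hold, Fact 1 gives
$$F(0)\ge(c/8)^2e^{-2a_*^2\alpha/\Delta}.\tag{9}$$

**The same region is small after a shift.** Let $I=(t,t+1]$ if the sign is $+$, and $I=[-t-1,-t)$ otherwise. If $x_i\in I$ and $f(g_i)=1$, then $\mathcal A_{i-1}\setminus\mathcal A_i$ occurs. The widest mixture component gives $P_X(I)\ge e^{-(1+o(1))t^2/(2\mu)}$, and we have $1/n=e^{-t^2/(2\kappa^2)}$. By (8), some deterministic $a_1\in I$ satisfies
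$$P_{a_1}\big(f(g_i)=1\big)\le\frac1{nP_X(I)}\le e^{-(\gamma_0-o(1))t^2/2}.$$
By Lemma 4(a), $E_0F(a_1)$ obeys a bound of the same form.

Fix $0<\gamma<\gamma_0$, and take $r$ so large that $2\lambda\gamma<\gamma_0$. Since $t\to\infty$, Markov's inequality gives, for any constant $C$, w.h.p.
$$F(a_1)\le\tfrac12C^{-r}e^{-\lambda\gamma t^2}.\tag{10}$$

**Finding the direction.** By (9) and (10), for a large enough constant $C$, Lemma 5 applies with $u=a_1\sigma'$ and $\theta=\sqrt\gamma\,t$, on an event of $P_0$-probability at least $c/8-o(1)$. On this event, with probability at least $1/2$, its list contains $w$ with
$$|\langle w,\sigma'\rangle|\ge\frac{\sqrt\gamma\,t-1}{t+1}=\sqrt\gamma-o(1).$$
Add the negatives of all listed vectors and apply Lemma 4(b). Finally, let $\gamma\uparrow\gamma_0$. ∎

*Proof of Theorem 2.* Let $\kappa<\kappa'<\sqrt\mu$. For large $N$, we have $\kappa'\sqrt{2\ln n_0}\ge\kappa\sqrt{2\ln N}$, so Proposition 1 applies with $\kappa'$ and $n=n_0$. Letting $\kappa'\downarrow\kappa$ gives $\Gamma(\Delta_1)\ge1/\kappa^2-1/\mu$ for all $\Delta_1<\Delta$. Choose $\Delta_1\in(\Delta',\Delta)$, and apply (4) with $p=2$ to $\mathcal M(\Delta')$. Continuity of $\operatorname{mmse}$ completes the proof. ∎

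## Appendix C: Proof of Theorem 3

Fix $\Delta\notin\mathcal D$. If $\gamma<\Gamma(\Delta)$, then $\gamma<\Gamma(\Delta_1)$ for some $\Delta_1>\Delta$. Lemma 3 and the continuity of $m_p$ and $\kappa$ give the upper bounds in (a) and (b), with the estimators described in (c). It remains to prove the two lower bounds.

### Diverging $p$

Suppose that an efficient estimator satisfies
$$\limsup_{N\to\infty} E\|\hat x-x\|_{p_N}/b_N<\kappa_1<\kappa_2<\kappa(\Gamma(\Delta)).$$
Permute the columns uniformly at random before running it, and undo the permutation afterwards. This preserves its risk and makes its error vector exchangeable.

By Markov's inequality, the event $\|\hat x-x\|_{p_N}\le\kappa_1b_N$ has probability bounded away from zero. On this event, fewer than $Ne^{-L}$ errors exceed $\kappa_1\sqrt{2L}$ in magnitude, by the definition of $b_N$.

Take $n=\lfloor e^L/(2L)\rfloor$. Then $n\to\infty$, $n\le n_0$, and $\ln n\sim L$. By exchangeability, the conditional probability that such an error lies among the first $n$ components is at most $ne^{-L}\to0$. For large $N$, any miss at threshold $t=\kappa_2\sqrt{2\ln n}$ is such an error. Proposition 1 therefore gives
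$$\Gamma(\Delta')\ge1/\kappa_2^2-1/\mu>\Gamma(\Delta)\qquad\text{for all }\Delta'<\Delta .$$
This contradicts the continuity of $\Gamma$ at $\Delta$.

### Fixed $p$

Here only bounded shifts matter, and a subspace replaces the list of gradients. Let $\Pi_V$ denote orthogonal projection onto $V$.

**Lemma 6.** *Fix $k$, $C$, and $\epsilon>0$. Given queries to $f_1,\dots,f_k:\mathbb R^M\to\{0,1\}$, an efficient procedure finds a subspace $V$ that w.h.p., uniformly in the functions, has bounded dimension and satisfies*
$$|Ef_j(G+u)-Ef_j(G+\Pi_Vu)|\le\epsilon\qquad\text{for all } j\text{ and all } |u|\le C .$$

*Proof.* Let $H_j(g)=Ef_j(g+G/\sqrt2)$. Then $\nabla H_j(g)=\sqrt2\,E[f_j(g+G/\sqrt2)G]$ has norm at most one. With independent copies $G',G''$ of $G$, the matrix
$$\Sigma=\sum_jE\big[(\nabla H_j\nabla H_j^T)(G/\sqrt2)\big]=2\sum_jE\Big[f_j\Big(\frac{G+G'}{\sqrt2}\Big)f_j\Big(\frac{G+G''}{\sqrt2}\Big)G'G''^T\Big]$$
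is positive semidefinite and has trace at most $k$.

Fix $\delta>0$. The symmetrized average of $N^3$ samples is w.h.p. within $\delta$ of $\Sigma$ in Frobenius norm. Let $V$ be spanned by its eigenvectors with eigenvalues above $2\delta$. The quadratic form of $\Sigma$ is at least $\delta$ on unit vectors of $V$, so $\dim V\le k/\delta$. It is at most $3\delta$ on unit vectors of $V^\perp$.

Put $u_\perp=u-\Pi_Vu$. Consider the derivative of $u'\mapsto Ef_j(G+u')=EH_j(u'+G/\sqrt2)$ in the direction $u_\perp$, at any point with $|u'|\le C$. By Cauchy–Schwarz and the second moment in Fact 1, its magnitude is at most
$$e^{C^2}(u_\perp^T\Sigma u_\perp)^{1/2}\le Ce^{C^2}\sqrt{3\delta}.$$
Integrate from $\Pi_Vu$ to $u$ and choose $\delta$ small. ∎

Suppose that an efficient estimator violates the lower bound in (a). By continuity of $m_p$, there are $\gamma>\Gamma(\Delta)$ and $\delta>0$ such that, for every large $N$, some index $i$ has
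$$E|\hat x_i-x_i|^p\le m_p(\gamma)-6\delta .$$
Clip and round $\hat x_i$ to a fixed finite set $\mathcal T$, increasing this risk by at most $\delta$. Choose $a_*$ so that $E[\max_{d\in\mathcal T}|d-X|^p\,1_{|X|>a_*}]\le\delta$.

For $d\in\mathcal T$, let $f_d(g)$ indicate that $\hat x_i=d$ when $g_i$ is replaced by $g$, with the other data fixed as before. Given $S$, define
$$W(u)=\int\sum_{d\in\mathcal T}|d-a|^p\,E\big[f_d(G+au)\mid S\big]\,P_X(da).$$
Lemma 4(a) on $|a|\le a_*$, and the choice of $a_*$ elsewhere, give $E_0W(\sigma')\le m_p(\gamma)-4\delta+o(1)$. By Markov's inequality, $W(\sigma')\le m_p(\gamma)-3\delta$ with $P_0$-probability bounded away from zero.

Apply Lemma 6 to the functions $f_d$, with $C=a_*\sqrt{2\alpha/\Delta}$ and small $\epsilon$. Then w.h.p. $W(\Pi_V\sigma')\le W(\sigma')+2\delta$.

Given $S$ and $V$, the number $W(\Pi_V\sigma')$ is the risk of a rule that estimates $X$ from $G+X\Pi_V\sigma'$. This observation is equivalent to a scalar Gaussian channel with signal to noise ratio $|\Pi_V\sigma'|^2$. Hence, with probability bounded away from zero,
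$$m_p\big(|\Pi_V\sigma'|^2\big)\le W(\Pi_V\sigma')<m_p(\gamma),\qquad\text{and so}\qquad|\Pi_V\sigma'|^2>\gamma .$$

Fix $\gamma'\in(\Gamma(\Delta),\gamma)$. Because $V$ has bounded dimension, a uniformly random unit vector $w\in V$ then satisfies $\langle w,\sigma'\rangle\ge\sqrt{\gamma'}$ with probability bounded away from zero. Lemma 4(b) gives $\Gamma(\Delta')\ge\gamma'$ for all $\Delta'<\Delta$, which again contradicts continuity. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

For $\Delta\notin\mathcal D$, Theorem 3 with $p=2$ and with $p_N=\infty$ gives
$$R_2(\Delta)=\operatorname{mmse}(\Gamma(\Delta)),\qquad R_\infty(\Delta)=\kappa(\Gamma(\Delta)).$$
Eliminating $\Gamma(\Delta)$ proves Theorem 1.

Both $\operatorname{mmse}$ and $\kappa$ are strictly decreasing. Hence (1) gives $\Gamma(\Delta)\ge\gamma_{\rm BP}$, and each equality in Corollary 1 is equivalent to $\Gamma(\Delta)=\gamma_{\rm BP}$. ∎
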